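\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A short derivation of the Bartlett corrections\\ in mixed linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood ratio tests on the fixed effects of a mixed linear model tend to reject too often in small samples. Melo, Ferrari and Cribari-Neto (2009) gave closed-form Bartlett corrections to the usual test and to its Cox--Reid version, for a vector parameter of interest and a nonlinear covariance structure, by specializing general cumulant formulas. We derive both corrections from one exact Gaussian integral and the first-order bias of the covariance parameter estimator. The derivation also shows that the printed formulas need amending when more than one parameter is tested: in each, the term $P/4$ must be replaced by $P/2-\tau\tau^\top/4$. An exactly solvable example confirms the amendment.

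\medskip\noindent
{\it Key words:} Bartlett correction, Cox--Reid adjustment, Fixed effects, Likelihood ratio test, Mixed linear models.
\end{abstract}

\section{Introduction}\label{S:intro}

Repeated measurements are usually analysed with a mixed linear model, and hypotheses on the fixed effects are often tested by referring the likelihood ratio statistic to a $\chi^2$ distribution. With few subjects the approximation is poor. One remedy is to rescale the statistic so that its mean is nearly right (Bartlett, 1937). Another is to adjust the profile likelihood for the nuisance parameters (Cox and Reid, 1987) and then rescale. In either case, what has to be found is the first correction term in a null expectation.

Zucker et al.~(2000) found these terms for tests on one fixed effect. Melo et al.~(2009) treated several fixed effects and a nonlinear covariance structure. They orthogonalize the parameters, compute log-likelihood derivatives and cumulants up to order four, and reduce the six-index sums of Lawley (1956) and of DiCiccio and Stern (1994), one for each test. General cumulant formulas also underlie the recent treatment of a scalar special case by Michael (2026).

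The work closest to ours in method is that of Rothenberg (1984), extended by Kojima and Kubokawa (2013). These authors develop stochastic expansions of the Wald, score and likelihood ratio statistics in the normal linear model and integrate them term by term. They allow vector hypotheses, so an adjustment of the ordinary likelihood ratio test is available from their work in another form. From this literature (see also Kackar and Harville, 1984) we take the idea of expanding around the Wald statistic with known covariance, which is independent of the residuals. Our bias calculation follows Cox and Snell (1968).

Our goal is a shorter proof that covers both tests. It rests on two observations. First, the terms of the expansion need not be integrated separately. Those of first and second order are the first and second derivatives of a single Gaussian integral, whose value is a determinant. Thus we never compute the moments of the individual terms, the derivatives of the generalized least squares estimator, or the Kackar--Harville inflation of its variance. Second, by a Schur complement, the Cox--Reid adjustment is to the required order a quadratic polynomial in a standard normal vector. The second correction is therefore the first plus a trace. No general expansion theorem is used, and all remainders are bounded.

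The formulas of Melo et al.~(2009) cannot be proved exactly as printed, because they are in general false when more than one parameter is tested. We prove them in the same generality with one term amended. Equation numbers for that paper refer to its arXiv version.

Section~\ref{S:mixed} sets out the model and the assumptions. Section~\ref{S:tests} states the two corrections, Section~\ref{S:exact} checks them in a case where the null distributions are known, and Section~\ref{S:conc} offers some final comments. The proofs are in two appendices.

\section{Mixed linear models}\label{S:mixed}

Stack the $T$ responses from $N$ independent units in a vector $Y$. The model is
\begin{equation}\label{model}
Y\sim\mathcal N_T(X\beta,\Sigma(\omega)),\qquad
\Sigma(\omega)=Z\{I_N\otimes G(\varrho)\}Z^\top+\sigma^2I_T,
\end{equation}
where $X$ and $Z$ are known, $X$ is $T\times n$ of rank $n$, $G(\varrho)$ is the covariance matrix of the random effects, and $\omega=(\varrho^\top,\sigma^2)^\top$ has $m+1$ components. With $K=\Sigma^{-1}$, the log-likelihood is, up to a constant,
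\[
\ell(\beta,\omega)=-\tfrac12\log|\Sigma|-\tfrac12(Y-X\beta)^\top K(Y-X\beta).
\]
Write $X\beta=X_1\psi+X_2\varsigma$, where $\psi$ has $p$ components, $1\le p\le n$. The hypothesis is $\mathcal H_0:\psi=\psi^{(0)}$. Put
\[
R=(X_2^\top KX_2)^{-1}X_2^\top KX_1,\qquad \wt X=X_1-X_2R,\qquad W=\wt X^\top K\wt X .
\]
Then $\psi$ is orthogonal to $\phi=(\xi^\top,\omega^\top)^\top$, where $\xi=\varsigma+R(\omega)\psi$. We need $\phi$ only to define the Cox--Reid statistic. For given $\omega$, the generalized least squares estimator of $\psi$ is $\wh\psi(\omega)=W^{-1}\wt X^\top KY$, and completing the square gives
\begin{equation}\label{square}
\max_\varsigma\ell(\beta,\omega)=L(\omega)-\tfrac12Q(\psi,\omega),\qquad
Q(\psi,\omega)=\{\wh\psi(\omega)-\psi\}^\top W(\omega)\{\wh\psi(\omega)-\psi\},
\end{equation}
where $L(\omega)=\max_\beta\ell(\beta,\omega)$.

Subscripts $j,k,l$ on $\Sigma$, $K$, $W$, $L$ and $Q$ denote derivatives with respect to the components of $\omega$, and repeated indices are summed. Let $D$ be the matrix with entries $D_{jk}=\frac12\tr(K_j\Sigma_k)$, so that $-D$ is the information for $\omega$. The entries of $D^{-1}$ are written $D^{jk}$. Unless stated otherwise, a function of $\omega$ shown without that argument is from now on evaluated at the true value $\omega_0$.

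We let $T\to\infty$ with $n$ and $m$ fixed, and make the usual regularity conditions explicit.
\begin{itemize}
\item[(R1)] On a fixed ball about $\omega_0$, $\Sigma(\omega)$ is four times continuously differentiable. The matrix $\Sigma(\omega_0)^{-1/2}\Sigma(\omega)\Sigma(\omega_0)^{-1/2}$, its inverse and its derivatives up to order four are bounded there in spectral norm, uniformly in $T$.
\item[(R2)] The eigenvalues of $-D$ are at least $cT$, for some constant $c>0$.
\end{itemize}
In model (\ref{model}), (R1) holds for every $Z$ if $G$ is four times continuously differentiable and the true $G$ and $\sigma^2$ are positive (definite), since each derivative of $\Sigma$ then lies between two fixed multiples of $\Sigma(\omega_0)$. The proofs use nothing about $\Sigma$ beyond (R1) and (R2), so they also apply with, for example, autocorrelated errors.

As always in such expansions, estimators are the consistent local maximizers. Precisely, $\omega$ ranges over a sufficiently small fixed closed ball $\Omega$ centred at $\omega_0$.

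\section{Improved likelihood ratio tests}\label{S:tests}

\subsection{Bartlett correction}

Let $\ell_p(\psi)=\max_{\varsigma,\omega}\ell$ be the profile log-likelihood, let $\wh\psi$ be its maximizer, and let $LR=2\{\ell_p(\wh\psi)-\ell_p(\psi^{(0)})\}$. Define matrices $M$, $P$ and vectors $\tau$, $\nu$, $\gamma$ by
\begin{gather*}
M_{jk}=\tr(W^{-1}W_{jk}),\qquad P_{jk}=\tr(W^{-1}W_jW^{-1}W_k),\qquad \tau_j=\tr(W^{-1}W_j),\\
\nu_j=\partial\log|X_2^\top KX_2|/\partial\omega_j,\qquad
\gamma_j=-\tfrac12D^{kl}\tr(K_j\Sigma_{kl}),
\end{gather*}
with $\nu=0$ if $p=n$. The first result, proved in Appendix~A, is the following. {\it Under (R1), (R2) and $\mathcal H_0$, for every $\psi^{(0)}$, we have $\E(LR)=p+C+O(T^{-3/2})$, where}
\begin{equation}\label{C}
C=\tr\left(D^{-1}\left\{-\frac12M+\frac12P-\frac14\tau\tau^\top-\frac12(\gamma+\nu)\tau^\top\right\}\right).
\end{equation}
Hence $LR^*=LR/(1+C/p)$ has mean $p+O(T^{-3/2})$, which is the property that defines the Bartlett constant.

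These arrays are those of Melo et al.~(2009). Indeed, the columns of $\partial\wt X/\partial\omega_j$ lie in the span of $X_2$ and $X_2^\top K\wt X=0$. So $W_j=\wt X^\top K_j\wt X$, which gives their $\tau$ and $P$, and a second differentiation gives their $M$. In their $\gamma_j=\tr(D^{-1}A^{(j)})$, the first two terms of $A^{(j)}$ cancel because $D$ is symmetric, and the third gives our $\gamma_j$.

Their equation (7) has $\frac14P$ where (\ref{C}) has $\frac12P-\frac14\tau\tau^\top$. The two agree for $p=1$, since then $P=\tau\tau^\top$. If $\Sigma$ is linear in $\omega$, then $\gamma=0$. For instance, let $X$ be a column of ones and $\Sigma=\operatorname{diag}(1/w_i)$, where $1/w_i=\omega+s_i^2$ and the $s_i^2$ are known. Then (\ref{C}) becomes
\[
C=\frac{2\sum w_i^3}{\sum w_i\sum w_i^2}-\frac{\sum w_i^2}{2(\sum w_i)^2},
\]
the meta-analysis correction of Michael (2026).

\subsection{Cox--Reid profile likelihood adjustment}

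The adjusted profile log-likelihood is
\[
\ell_{pa}(\psi)=\ell_p(\psi)-\tfrac12a(\psi),\qquad a(\psi)=\log|-\ell_{\phi\phi}|,
\]
where the Hessian $\ell_{\phi\phi}$ is evaluated at the maximizer of $\ell$ for the given $\psi$. The test statistic is $LR_{CR}=2\{\ell_{pa}(\wt\psi)-\ell_{pa}(\psi^{(0)})\}$. Here $\wt\psi$ maximizes $\ell_{pa}$ near $\wh\psi$, say over $(\psi-\wh\psi)^\top W(\psi-\wh\psi)\le1$. The Hessian can be singular on an exceptional event, described in Appendix~A, whose probability is smaller than every power of $1/T$. We set $LR_{CR}=0$ on that event so that its mean is defined.

Let $\gamma^*_j=D^{kl}\,\partial D_{jk}/\partial\omega_l$. The second result is proved in Appendix~B. {\it Under (R1), (R2) and $\mathcal H_0$, for every $\psi^{(0)}$, we have $\E(LR_{CR})=p+C^*+O(T^{-3/2})$, where}
\begin{equation}\label{Cstar}
C^*=\tr\left(D^{-1}\left\{-M+\frac12P-\frac14\tau\tau^\top+\gamma^*\tau^\top\right\}\right).
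\end{equation}
Hence $LR^*_{CR}=LR_{CR}/(1+C^*/p)$ has mean $p+O(T^{-3/2})$.

The matrix $C^{(j)}$ of Melo et al.~(2009) has entries $\partial D_{jk}/\partial\omega_l$, so $\gamma^*$ is also theirs. Their equation (9) differs from (\ref{Cstar}) by the same replacement as before. For $\psi^{(0)}\ne0$ they give longer expressions, (A.1) and (B.1). These are not needed, because neither constant depends on $\psi^{(0)}$.

In regular problems, correcting the mean reduces the error of the $\chi^2_p$ approximation to $O(T^{-2})$. Melo et al.\ quote this from general theory (Barndorff-Nielsen and Hall, 1988; DiCiccio and Stern, 1994), and we neither use nor reprove it. A remark at the end of Appendix~B shows directly that the term of order $T^{-1}$ is removed from the expectation of every smooth function of the statistics.

\section{An exact example}\label{S:exact}

Consider a random intercept model in which each of $N$ units is measured $t\ge2$ times and the covariates are constant within units. Let $\sigma_b^2>0$ be the intercept variance and $\eta=\sigma^2+t\sigma_b^2$. We may take $\omega=(\eta,\sigma^2)^\top$, since a linear change of $\omega$ affects neither the statistics nor the formulas. The unit means, multiplied by $\sqrt t$, follow an ordinary regression with variance $\eta$. The within-unit contrasts are independent of them and involve only $\sigma^2$.

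Here $D$ is diagonal, $\gamma=0$ and $W\propto1/\eta$, so only the following entries matter:
\[
D_{11}=-\frac N{2\eta^2},\quad M_{11}=\frac{2p}{\eta^2},\quad P_{11}=\frac p{\eta^2},\quad
\tau_1=-\frac p\eta,\quad \nu_1=-\frac{n-p}\eta,\quad \gamma_1^*=-\frac2\eta .
\]
Equations (\ref{C}) and (\ref{Cstar}) give
\begin{equation}\label{ex}
C=\frac{p(n+1-p/2)}N,\qquad C^*=\frac{p(p-2)}{2N}.
\end{equation}
Each of the printed formulas gives a value smaller by $p(p-1)/(2N)$.

Now let $\Lambda$ be the logarithm of the ratio of the restricted to the unrestricted residual sum of squares in the regression of the unit means. If $\wh\eta_\psi$ estimates $\eta$ for given $\psi$, then up to constants $\ell_p=-\frac N2\log\wh\eta_\psi$ and $a=-(n-p+2)\log\wh\eta_\psi$. Apart from the exponentially unlikely event that an estimate leaves $\Omega$, it follows that
\begin{equation}\label{closed}
LR=N\Lambda,\qquad LR_{CR}=(N-n+p-2)\Lambda .
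\end{equation}
Take $p=2$. Then $e^{-\Lambda}$ has the beta distribution with parameters $(N-n)/2$ and $1$, so $(N-n)\Lambda$ is exactly $\chi^2_2$. The means of the statistics in (\ref{closed}) are $2+2n/N+O(N^{-2})$ and $2$, in agreement with (\ref{ex}). The printed formulas predict $2+(2n-1)/N$ and $2-1/N$, and so are wrong at order $N^{-1}$.

Table~\ref{tab} shows the effect on a comparison of three treatments. At nominal level $\alpha$, the test based on $k\Lambda$ has size $\alpha^{(N-n)/k}$, so no simulation is involved.

\begin{table}[ht]
\centering
\caption{Null rejection rates (\%) from (\ref{closed}), with $n=3$, $p=2$ and $\alpha=5\%$.}\label{tab}
\medskip
\begin{tabular}{cccccc}\hline
&&\multicolumn{2}{c}{$LR^*$}&\multicolumn{2}{c}{$LR^*_{CR}$}\\
$N$&$LR$&printed&(\ref{C})&printed&(\ref{Cstar})\\\hline
12&10.6&6.6&6.0&5.7&5.0\\
24&7.3&5.5&5.2&5.3&5.0\\
36&6.4&5.3&5.1&5.2&5.0\\\hline
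\end{tabular}
\end{table}

\section{Concluding remarks}\label{S:conc}

We have obtained both Bartlett corrections, for any number of tested parameters, any null value and a nonlinear covariance structure, without the formulas of Lawley and of DiCiccio and Stern. The proof also explains the form of $C$. The volume of the Wald confidence ellipsoid for $\psi$ is proportional to $v(\omega)=|W(\omega)|^{-1/2}$. If $\wh\omega$ is the maximum likelihood estimator, equation (\ref{mean}) below and a Taylor expansion of $v$ give
\[
\E\{v(\wh\omega)\}/v(\omega_0)=1-C/2+O(T^{-3/2}).
\]
So $C$ is twice the proportion by which maximum likelihood underestimates that volume. A different connection between Bartlett factors and normalizing constants was found by Barndorff-Nielsen and Cox (1984).

The discrepancy with Melo et al.~(2009) appears to come from identifying two contractions of cumulants. In their notation these are $\kappa^{ab}\kappa^{cd}\kappa_{abj}\kappa_{cdk}=\tau_j\tau_k$ and $\kappa^{ab}\kappa^{cd}\kappa_{acj}\kappa_{bdk}=P_{jk}$. A program based on the printed formulas is repaired by adding $\frac14\tr\{D^{-1}(P-\tau\tau^\top)\}$ to each constant.

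\appendix
\section*{Appendix A. Derivation of $C$}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Subtract the true mean from $Y$ and multiply $Y$ and $X$ by $\Sigma(\omega_0)^{-1/2}$. Then orthonormalize the columns of $X$, starting with those of $X_2$. These steps change neither $LR$ nor the arrays in (\ref{C}) and (\ref{Cstar}). We may therefore assume that
\[
\psi^{(0)}=0,\qquad Y\sim\mathcal N_T(0,I_T),\qquad \Sigma(\omega_0)=I_T,\qquad X^\top X=I_n,\qquad W(\omega_0)=I_p .
\]
Abbreviate $Q(0,\omega)$ to $Q(\omega)$.

\paragraph{The Gaussian integral.}
The vector $z=X_1^\top Y\sim\mathcal N_p(0,I_p)$ is independent of the residual $r=Y-XX^\top Y$. Adding $X\beta$ to $Y$ leaves $L$ unchanged and adds $\psi$ to $\wh\psi(\omega)$. Hence $L$ and its maximizer $\wh\omega$ depend only on $r$, and $\wh\psi(\omega)=z+h(\omega)$, where $h$ depends only on $r$ and $h(\omega_0)=0$. In particular $Q=|z|^2\sim\chi^2_p$. For every $\omega$,
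\begin{equation}\label{key}
\E\bigl[e^{-\{Q(\omega)-Q\}/2}\bigm|r\bigr]
=(2\pi)^{-p/2}\int e^{-\{z+h(\omega)\}^\top W(\omega)\{z+h(\omega)\}/2}\,dz
=|W(\omega)|^{-1/2}=v(\omega).
\end{equation}
The function $\log|W(\omega)|$ has gradient $\tau$ and Hessian $M-P$. Differentiating the integral once and twice at $\omega_0$, as in the proof of the Bartlett identities, gives
\begin{equation}\label{ids}
\E(Q_j\mid r)=-2v_j=\tau_j,\qquad
\E\bigl(\tfrac14Q_jQ_k-\tfrac12Q_{jk}\bigr)=v_{jk}=-\tfrac12M_{jk}+\tfrac12P_{jk}+\tfrac14\tau_j\tau_k .
\end{equation}
Let $f(\omega)=\ell(0,\omega)$ be the log-likelihood at the true $\beta$, with derivatives $f_j$, $f_{jk}$, $f_{jkl}$. The function $2(L-f)$ is the $Q$ of the hypothesis $\beta=0$, for which $|W|$ is replaced by $|X^\top KX|=|W|\,|X_2^\top KX_2|$. Since $\E f_j=0$, the first identity in (\ref{ids}) also gives
\begin{equation}\label{score}
\E L_j=\tfrac12(\tau_j+\nu_j).
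\end{equation}

\paragraph{Orders of magnitude.}
Write $U=O_*(T^b)$ if $(\E|U|^s)^{1/s}=O(T^b)$ for every $s\ge1$. Such bounds can be multiplied, by H\"older's inequality, and they pass to expectations. For random functions they refer to the supremum over $\omega\in\Omega$ and $|\psi|\le1+\sup_\Omega|\wh\psi(\omega)|$.

The $L^s$ norms of $u^\top Y$ and $Y^\top AY-\tr A$ are at most constant multiples of $|u|$ and of the Frobenius norm of $A$. Sobolev's inequality on $\Omega$ makes these bounds uniform in $\omega$ at the cost of one derivative. By (R1), therefore, $h$, $Q$ and $L-f$ are $O_*(1)$ and $f-\E f$ is $O_*(T^{1/2})$, together with their $\omega$-derivatives up to order three. The derivatives of $\E f$ up to order four are $O(T)$. Put $\kappa_{jkl}=\E f_{jkl}$ and recall that $\E f_{jk}=D_{jk}=-\E(f_jf_k)$. Then
\begin{equation}\label{orders}
L_{jk}(\omega)=D_{jk}+O_*(T^{1/2}),\quad L_{jkl}(\omega)=\kappa_{jkl}+O_*(T^{1/2})
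\quad\text{if }\omega-\omega_0=O_*(T^{-1/2}).
\end{equation}

The functions $L$ and $L-\frac12Q(\psi,\cdot)$ have gradients $O_*(T^{1/2})$ at $\omega_0$. If $\Omega$ is small, (R2) and Markov's inequality show that their Hessians are at most $-\frac12cT\,I$ throughout $\Omega$, and that their maximizers $\wh\omega$ and $\wh\omega_\psi$ are interior, outside an event of probability $O(T^{-s})$ for every $s$. This is the exceptional event. All terms in the expansions below are $O_*$ of some power of $T$, so this event is absorbed in the remainders.

By this concavity, $\delta=\wh\omega-\omega_0=O_*(T^{-1/2})$. Likewise $d=\wh\omega_\psi-\wh\omega=O_*(T^{-1})$, because $L-\frac12Q(\psi,\cdot)$ has gradient $O_*(1)$ at $\wh\omega$. Linearizing the two likelihood equations by (\ref{orders}) gives
\begin{equation}\label{lin}
\delta_j=-D^{jk}f_k+O_*(T^{-1}),\qquad d_j=\tfrac12D^{jk}Q_k(\psi,\omega_0)+O_*(T^{-3/2}).
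\end{equation}
In particular, $\E(\delta_j\delta_k)=-D^{jk}+O(T^{-3/2})$.

\paragraph{The mean of $LR$.}
By (\ref{square}), $2\{\ell_p(\wh\psi)-\ell_p(\psi)\}=Q(\psi,\wh\omega+d)+2\{L(\wh\omega)-L(\wh\omega+d)\}$. Up to $O_*(T^{-3/2})$ this equals $Q(\psi,\wh\omega)+Q_j(\psi,\omega_0)d_j-D_{jk}d_jd_k$, so
\begin{equation}\label{prof}
2\{\ell_p(\wh\psi)-\ell_p(\psi)\}=Q(\psi,\wh\omega)+\tfrac14D^{jk}Q_j(\psi,\omega_0)Q_k(\psi,\omega_0)+O_*(T^{-3/2}).
\end{equation}
Setting $\psi=0$ and expanding $Q(\wh\omega)$, we obtain
\begin{equation}\label{LR}
LR=Q+Q_j\delta_j+\tfrac12Q_{jk}\delta_j\delta_k+\tfrac14D^{jk}Q_jQ_k+O_*(T^{-3/2}).
\end{equation}

The variables $Q$, $Q_j$ and $Q_{jk}$ depend on a bounded number of linear forms in $Y$, namely $z$ and the first two derivatives of $h$. They are thus functions of $\Pi Y$, for an orthogonal projection $\Pi$ of bounded rank. Replacing $Y$ by $Y-\Pi Y$ changes $f_k=\frac12(\tr K_k-Y^\top K_kY)$ by $O_*(1)$. So, by (\ref{lin}), $\delta$ is within $O_*(T^{-1})$ of a vector independent of $\Pi Y$. In the expectation of (\ref{LR}) we may therefore replace $\delta_j\delta_k$ by $-D^{jk}$, with error $O(T^{-3/2})$. The second-order terms then form exactly the combination in (\ref{ids}). As $\delta$ is a function of $r$,
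\begin{equation}\label{mean}
\E(LR)=p+\tau_j\,\E\delta_j+D^{jk}v_{jk}+O(T^{-3/2}).
\end{equation}

\paragraph{The bias of $\wh\omega$.}
Differentiating $\E f_j(\omega)=\frac12\tr[K_j(\omega)\{\Sigma(\omega)-I_T\}]$ twice gives
\[
\kappa_{jkl}=\tfrac12\tr(K_{jk}\Sigma_l+K_{jl}\Sigma_k+K_j\Sigma_{kl}).
\]
Also $\operatorname{cov}(f_{jk},f_l)=\frac12\tr(K_{jk}K_l)=-\frac12\tr(K_{jk}\Sigma_l)$ and $\partial D_{jk}/\partial\omega_l=\frac12\tr(K_{jl}\Sigma_k+K_j\Sigma_{kl})$. With $\mu_j=\frac12D^{kl}\tr(K_{jk}\Sigma_l)$, these three formulas yield
\begin{equation}\label{mu}
D^{kl}\kappa_{jkl}=2\mu_j-\gamma_j,\qquad D^{kl}\operatorname{cov}(f_{jk},f_l)=-\mu_j,\qquad \gamma^*_j=\mu_j-\gamma_j .
\end{equation}
By (\ref{orders}), the equation $L_j(\wh\omega)=0$ reads
\[
L_j+D_{jk}\delta_k+(f_{jk}-D_{jk})\delta_k+\tfrac12\kappa_{jkl}\delta_k\delta_l=O_*(T^{-1/2}).
\]
Take expectations, using (\ref{score}), (\ref{lin}) and (\ref{mu}):
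\[
\tfrac12(\tau_j+\nu_j)+D_{jk}\,\E\delta_k+\mu_j-\tfrac12(2\mu_j-\gamma_j)=O(T^{-1/2}).
\]
Thus $\E\delta=-\frac12D^{-1}(\tau+\nu+\gamma)+O(T^{-3/2})$. Substituting this and the value of $v_{jk}$ in (\ref{mean}) proves (\ref{C}).\hfill$\square$

\section*{Appendix B. Derivation of $C^*$}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

For fixed $\psi$, the map $(\varsigma,\omega)\mapsto(\xi,\omega)$ has Jacobian determinant one, and at a stationary point a Hessian transforms by congruence. So $a(\psi)$ can be computed in the coordinates $(\varsigma,\omega)$. In particular, the normalization of Appendix~A only adds a constant to it, and we keep that normalization.

The $\varsigma$ block of the negative Hessian is $X_2^\top KX_2$. Its Schur complement is the negative Hessian in $\omega$ of the partial maximum (\ref{square}). Hence
\[
a(\psi)=\log|X_2^\top K(\omega)X_2|+\log\bigl|-\nabla^2L(\omega)+\tfrac12\nabla^2Q(\psi,\omega)\bigr|
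\quad\text{at }\omega=\wh\omega+d .
\]
By (\ref{orders}), the term $\frac12\nabla^2Q$ contributes $-\frac12D^{jk}Q_{jk}(\psi,\omega_0)+O_*(T^{-3/2})$. Without it we have a function of $\omega$ that does not involve $\psi$. Its gradient between $\wh\omega$ and $\wh\omega+d$ is $\lambda+O_*(T^{-1/2})$, where, by (\ref{orders}) and (\ref{mu}),
\[
\lambda_j=\nu_j+D^{kl}\kappa_{jkl}=\nu_j+\gamma_j+2\gamma_j^* .
\]
Inserting $d$ from (\ref{lin}), we find, with $a_0$ free of $\psi$,
\[
a(\psi)=a_0+\tfrac12D^{jk}\{\lambda_jQ_k(\psi,\omega_0)-Q_{jk}(\psi,\omega_0)\}+O_*(T^{-3/2}).
\]
Put $u=z-\psi$. For every $\omega$ we have $Q(\psi,\omega)=u^\top Wu+2u^\top Wh+h^\top Wh$, with $W$ and $h$ evaluated at $\omega$. Therefore
\begin{equation}\label{quad}
a(\psi)=a_1+\zeta^\top u+u^\top Bu+O_*(T^{-3/2}),\qquad B=\tfrac12D^{jk}(\lambda_jW_k-W_{jk})=O(T^{-1}),
\end{equation}
where $a_1$ is free of $\psi$ and $\zeta=O_*(T^{-1})$ depends only on $r$.

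Next we show that $\wt\psi$ can be replaced by $\wh\psi$. By the definition of $\wt\psi$,
\begin{equation}\label{sandwich}
0\le2\{\ell_p(\wh\psi)-\ell_p(\wt\psi)\}\le a(\wh\psi)-a(\wt\psi).
\end{equation}
The right side is $O_*(T^{-1})$ by (\ref{quad}). Then (\ref{prof}) gives $Q(\wt\psi,\wh\omega)=O_*(T^{-1})$, that is, $\wt\psi-\wh\psi=O_*(T^{-1/2})$. Also $\wh\psi-z=h(\wh\omega)=O_*(T^{-1/2})$. So at both $\wh\psi$ and $\wt\psi$ we have $u=O_*(T^{-1/2})$ and $a=a_1+O_*(T^{-3/2})$. Both differences in (\ref{sandwich}) are therefore $O_*(T^{-3/2})$, and
\begin{equation}\label{CR}
LR_{CR}=LR+a(0)-a_1+O_*(T^{-3/2})=LR+\zeta^\top z+z^\top Bz+O_*(T^{-3/2}).
\end{equation}
Since $z$ is standard normal and independent of $\zeta$,
\[
C^*=C+\tr B=C+\tfrac12D^{jk}\{(\nu_j+\gamma_j+2\gamma^*_j)\tau_k-M_{jk}\},
\]
which is (\ref{Cstar}).\hfill$\square$

\paragraph{Remark (not needed above).}
The same integral handles other functions of the statistics. Let $g$ have three continuous derivatives of polynomial growth, and put $F(x)=\int_x^\infty g'(y)e^{-y/2}\,dy$ and $c_g=\E\{Qg'(Q)\}/p$. The linear substitution behind (\ref{key}) and an integration by parts give
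\[
\E\{F(Q(\omega))e^{Q/2}\mid r\}=v(\omega)\,\E\{F(Q)e^{Q/2}\}=2c_gv(\omega).
\]
Differentiating at $\omega_0$,
\[
\E\{g'(Q)Q_j\mid r\}=c_g\tau_j,\qquad
\E\bigl\{g'(Q)\bigl(\tfrac14Q_jQ_k-\tfrac12Q_{jk}\bigr)-\tfrac12g''(Q)Q_jQ_k\bigr\}=c_gv_{jk}.
\]
These are the combinations that arise when $g(LR)$ is expanded by (\ref{LR}) and $\delta_j\delta_k$ is replaced by $-D^{jk}$. So $\E g(LR)=\E g(Q)+c_gC+O(T^{-3/2})$. By (\ref{CR}) and the spherical symmetry of $z$, the same holds for $LR_{CR}$ with $C^*$. Division by the Bartlett factor subtracts $c_gC$ or $c_gC^*$, to the same order. Hence $\E g(LR^*)$ and $\E g(LR_{CR}^*)$ both equal $\E g(\chi_p^2)+O(T^{-3/2})$.

\end{document}
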